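# Depth Trimming for Ranking Distributions with Complete Consensus: Dimension-Free Robustness in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Depth trimming* has been proposed as a fast and robust way to recover a consensus ranking of $n$ items from contaminated data. We give a trimming procedure that provably achieves this aim without a parametric model. The clean distribution is only assumed to have *complete consensus*: exchanging two misordered items never makes a ranking less likely. An adversary may replace a fraction $\epsilon\le\epsilon_0$ of a sample of size at least $Cn^2\log n/\epsilon^2$, where $\epsilon_0$ and $C$ are absolute constants. In polynomial time, and with high probability, the procedure returns a ranking with the following property. For any family of disjoint pairs of items, discarding a fraction $O(\epsilon)$ of the clean population leaves no majority against the ranking on these pairs. This bound does not depend on $n$ and is minimax optimal up to a constant. For the centre of a Mallows model, the same procedure lowers the normalized error $O(\epsilon\log(1/\epsilon))$ of Liu and Moitra to $O(\epsilon\sqrt{\log(1/\epsilon)})$. The analysis rests on a coupling that represents a clean ranking as a noise tournament in which some arcs have been corrected.

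## 1 Introduction

Ranking data are often contaminated, and a consensus computed from them should not be dictated by a small group of respondents. Goibert, Clémençon, Irurozki and Mozharovskyi [11] approached this problem through statistical depth. They remove the least deep observations until the pairwise majorities become transitive, and then read off the Kemeny median. They support the method by experiments and by a comparison of breakdown points. Breakdown functions of ranking medians were studied further in [10, 17].

Transitivity, however, does not certify that the data are clean. With many items, a small coalition can reverse every majority while leaving the data transitive (Proposition 6). Euclidean statistics meets a similar difficulty, since the error of the coordinatewise median grows with the dimension. There, spectral methods achieve dimension-free error in polynomial time, under moment assumptions [6, 16] or for certain symmetric distributions [21].

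For rankings, the closest result is due to Liu and Moitra [18]. They estimate the centre of a Mallows model from $(n/\epsilon)^2\,\mathrm{polylog}(n/\epsilon)$ corrupted observations, with normalized error $O(\epsilon\log(1/\epsilon))$. Their method relies on the covariance structure of that model, and they ask for efficient robust algorithms for other ranking models.

This article solves the problem of estimating the centre for the whole class of distributions with complete consensus [5, 13], one of the notions of centre recalled in [11]. The class has dimension $n!-1$ and carries no covariance or concentration assumption. Section 2 recalls the framework. Section 3 introduces the depth by which accuracy is measured. Section 4 presents the main theorem and the algorithm, and Section 5 treats classical models.

Our contributions are as follows.

- Under complete consensus, a random ranking is a partial correction of a tournament whose arcs are independent fair coins on every matching.
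- For small $\epsilon$ and $N\gtrsim n^2\log n/\epsilon^2$ corrupted observations, one polynomial-time algorithm finds a ranking of matching depth $1-O(\epsilon)$ for every distribution in the class. No estimator improves on this order.
- Under the same conditions, the output has Kendall $\tau$ depth within $O(n^{3/2}\epsilon\sqrt{\log(1/\epsilon)})$ of the maximum, for a subpopulation of mass $1-O(\epsilon)$. Metric-based trimming can lose order $\epsilon n^2$.
- Without being told the model, the algorithm has parameter error $O(\epsilon\sqrt{\log(1/\epsilon)})$ for the centre of Mallows, Plackett–Luce and Thurstone distributions.

## 2 Background and Preliminaries

Throughout, $n\ge2$, $\sigma(i)$ is the rank of item $i$ in $\sigma\in\mathfrak S_n$, and $\Sigma$ is a random ranking with distribution $P$. We write $\tau_{ij}$ for the transposition of $i$ and $j$, $\mathbb I$ for an indicator, and $z_+,z_-$ for coordinatewise positive and negative parts. The letters $c,C$ denote positive absolute constants, which may change from line to line.

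### 2.1 Consensus Ranking and Metric-based Depth

An *arc* is an ordered pair $e=(i,j)$ of distinct items, and $\bar e=(j,i)$. Put $X_e(\sigma)=1$ if $\sigma(i)<\sigma(j)$ and $X_e(\sigma)=-1$ otherwise, and abbreviate $X=X(\Sigma)$. The *margin* of $e$ is $m_e=m_e(P)=\mathbb E X_e$.

A *tournament* contains exactly one of $e,\bar e$ for each pair. That of a ranking is $H_\sigma=\{e:X_e(\sigma)=1\}$. The Kendall $\tau$ depth of [11] is
$$D_P(\sigma)=\binom n2-\mathbb E\,d_\tau(\sigma,\Sigma)=\sum_{e\in H_\sigma}\frac{1+m_e}{2},$$
and its maximizers are the Kemeny medians. A distribution is strictly stochastically transitive (SST) if, for some $\sigma$, all margins on $H_\sigma$ are positive.

A *matching* is a set of arcs no two of which share an item. For a set $A$ of arcs, let
$$\|z\|_A=\max_{\text{matchings }M\subset A}\Big(\sum_{e\in M}z_e^2\Big)^{1/2}.$$
A *test vector on $A$* is a nonnegative unit vector supported on a matching in $A$. Thus $\|z_+\|_A$ is the maximum of $\langle w,z\rangle$ over test vectors on $A$ and $w=0$.

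### 2.2 Complete Consensus and Contamination

**Definition 1 (Complete consensus).** $P$ has complete consensus with centre $\sigma^*$ if, for every $(i,j)\in H_{\sigma^*}$,
$$P(\sigma)\ge P(\sigma\tau_{ij})\quad\text{whenever }\sigma(i)<\sigma(j).\tag{1}$$
Arcs of $H_{\sigma^*}$ are called *right*, and the other arcs *wrong*.

Right arcs have nonnegative margins. The class contains the Mallows (Kendall $\tau$), Plackett–Luce, Thurstone and Mallows–Bradley–Terry models [5], and it is closed under mixtures with a common centre. A Mallows distribution with $\phi<1$ satisfies (1) strictly, so the class has nonempty interior in the simplex.

**Definition 2 (Corrupted sample).** An $\epsilon$-corrupted sample of size $N$ arises from i.i.d. rankings $\Sigma_1,\dots,\Sigma_N\sim P$ when an adversary, who knows $P$ and sees the sample, replaces at most $\epsilon N$ of them by arbitrary rankings.

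## 3 A Depth Function Based on Matchings

### 3.1 Definition

Pairs that are almost tied cannot be ordered reliably from corrupted data. An estimate should therefore be judged by the total evidence that the clean population offers against it. We measure this evidence by the amount of trimming needed to remove it.

**Definition 3 (Matching depth).** The matching depth of $\sigma$ relative to $P$ is
$$MD_P(\sigma)=\min_{\text{matchings }M\subset H_\sigma}\ \max\Big\{\mathbb E\,a(\Sigma)\ :\ a:\mathfrak S_n\to[0,1],\ \ \mathbb E[a(\Sigma)X_e]\ge0\ \ \forall e\in M\Big\}.$$

The construction follows the zonoid depth of Koshevoy and Mosler [15] and Young's voter-deletion score [24]. All the pairs of $M$ must be repaired by the same trimming. Many errors with individually tiny margins can therefore bring the depth close to $0$.

### 3.2 Main Properties

The first result gives the invariance and maximality axioms of [11], and a non-strict form of their local monotonicity axiom. All proofs are in the Supplementary Material.

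**Proposition 1 (Axioms).**

1. $MD$ is invariant under relabelling of the items.
2. $MD_P(\sigma)=1$ if and only if $m_e\ge0$ for all $e\in H_\sigma$.
3. Under complete consensus, the minimum in Definition 3 may be restricted to matchings of wrong arcs. Hence $MD_P(\sigma^*)=1$, and $MD_P(\sigma)$ does not increase when the set of pairs misordered by $\sigma$ is enlarged.

The next result takes the place of a moment assumption.

**Proposition 2 (Noise coupling).** If $P$ has complete consensus, then $\Sigma$ can be coupled with signs $U_e=-U_{\bar e}\in\{-1,1\}$ such that:

1. $X_e\ge U_e$ for every right arc $e$;
2. for every matching $M$, the signs $(U_e)_{e\in M}$ are independent and uniform.

We write $\Delta_e=|X_e-U_e|$ for the *correction*. Thus $X_e=U_e+\Delta_e$ on right arcs and $X_e=U_e-\Delta_e$ on wrong arcs. The corrections may be strongly dependent on one another and on the noise, as with the monotone adversaries of semirandom models [8].

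The proof uses the martingale structure familiar from the log-rank test. A different comparison with pure noise, in the Bruhat order, follows from the correlation inequality of [14].

## 4 Statistical Issues

### 4.1 Robustness - Learning Rate Bounds

We now state the main result. Depths are taken relative to the clean distribution, which the algorithm never observes.

**Theorem 3 (Dimension-free robust consensus).** There are absolute constants $C,\epsilon_0>0$ such that the following holds. Let $P$ have complete consensus, and let $0<\epsilon\le\epsilon_0$, $0<\eta<1$ and $N\ge Cn^2\log(n/\eta)/\epsilon^2$. Given $\epsilon$ and an $\epsilon$-corrupted sample of size $N$, Algorithm 1 runs in time polynomial in $n$ and $N$. With probability at least $1-\eta$, its output $\hat\sigma$ satisfies both assertions below.

1. $MD_P(\hat\sigma)\ge1-C\epsilon$.
2. There is a single distribution $Q$ with $(1-C\epsilon)Q\le P$ such that
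$$\|m(Q)_-\|_{H_{\hat\sigma}}\le C\epsilon\sqrt{\log(1/\epsilon)},\qquad \max_\sigma D_Q(\sigma)-D_Q(\hat\sigma)\le Cn^{3/2}\epsilon\sqrt{\log(1/\epsilon)}.$$

The range of the Kendall $\tau$ depth is $[0,\binom n2]$. At a fixed contamination level, the normalized deficit in assertion 2 therefore tends to zero as the number of items grows.

The rate in assertion 1 cannot be improved.

**Proposition 4 (Lower bound).** For every $n\ge2$, $N\ge1$, $\epsilon\in(0,1)$ and every estimator $\hat\sigma$, there are a distribution $P$ with complete consensus and an adversary such that $MD_P(\hat\sigma)\le1-\epsilon$ with probability at least $1/2-e^{-\epsilon N/6}$.

### 4.2 Trimming for Consensus Ranking

The algorithm searches jointly for a tournament $H$ and a set $G\subset\{1,\dots,N\}$ of retained observations. It tests whether the retained data look like noise corrected towards $H$. When the test fails, the dual solution points to arcs that are wrong or to observations that are corrupted.

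Set $L=7\sqrt{\log(1/\epsilon)}$ and $\delta=\epsilon L$, and write $\widehat{\mathbb E}f_k=N^{-1}\sum_kf_k$. Let $Z_k$ be the vector $X$ of the $k$-th observed ranking. Given $H$, vectors are restricted to the arcs of $H$, and
$$\mathcal W=\{W\succeq0:\ \operatorname{tr}W=1,\ \ W_{ef}=0\text{ if }e\ne f\text{ share an item}\}.$$
This is the feasible set of Lovász's theta program [19]. It contains $ww^\top$ for every unit vector $w$ supported on a matching.

**Program A** fits a noise vector $V_k$ to each observation, after a provisional further trimming $\beta$. It minimizes $\|r\|_H$ over $a_k\in[0,\mathbb I\{k\in G\}]$, $V_k\in[-1,1]^H$ and $r\in[0,2]^H$. With $\beta_k=\mathbb I\{k\in G\}-a_k$, the constraints are
$$\widehat{\mathbb E}\beta_k\le\epsilon,\quad \|\widehat{\mathbb E}a_kV_k\|_H\le34\delta,\quad \max_{W\in\mathcal W}\widehat{\mathbb E}a_kV_k^\top WV_k\le1+\epsilon,\quad r\ge\widehat{\mathbb E}a_k(V_k-Z_k)_+.$$
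The program is convex in $(a_k,a_kV_k,r)$. Its squared objective is $\max_x\sum_ex_er_e^2$, where $x$ ranges over the convex hull of the indicator vectors of matchings in $H$. We compute a saddle point $(r,x)$.

**Program B** checks whether the provisionally trimmed observations hide strong evidence against $H$. It computes a saddle point $(F,W)$ of
$$\nu^2=\min_{-1\le F_k\le Z_k}\ \max_{W\in\mathcal W}\ \widehat{\mathbb E}\beta_kF_k^\top WF_k.$$

Finally, let $\mathcal K$ be the polytope of pairs $(y,b)$, with $y_e\in[0,1]$ for every arc and $b\in[0,1]^N$, such that
$$y_e+y_{\bar e}=1,\qquad y_e=1\ \text{ if }\ \widehat{\mathbb E}Z_{k,e}>3\epsilon,\qquad \widehat{\mathbb E}b_k\le\epsilon.$$

> **Algorithm 1: Matching Depth Trimming**
>
> **Input:** the observed rankings and $\epsilon$. **Output:** a ranking $\hat\sigma$.
>
> Start from any $(y,b)\in\mathcal K$ and repeat:
>
> 1. Take a tournament $H$ with $y_e\ge1/2$ on $H$, and set $G=\{k:b_k\le1/32\}$.
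> 2. Solve Program A, then Program B.
> 3. If $\nu>12L\sqrt\epsilon$, set $\pi_e=W_{ee}$ and $\kappa_k=\beta_kF_k^\top WF_k/(N\nu^2)$. Otherwise, if $\|r\|_H>1600\delta$, set $\pi_e=x_er_e^2/\|r\|_H^2$ and $\kappa=0$. If neither holds, leave the loop.
> 4. Extend $\pi$ by zero outside $H$. Replace $(y,b)$ by the Euclidean projection of $(y,b)-(\pi,-8\kappa)/520$ on $\mathcal K$.
>
> Starting from any ranking, move one item at a time as long as this increases $|H_\sigma\cap H|$. Return the resulting ranking.

If Program A is infeasible, or if more than $4160(n^2+N)$ updates occur, an arbitrary ranking is returned. Neither happens on the event considered in the proof.

The loop follows the round-or-cut principle [4], with perceptron updates. The second-moment constraint adapts the stability argument of [6]. Here it is imposed on fitted noise, because the data themselves need not have bounded covariance.

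## 5 Applications

### 5.1 Classical Ranking Models

Let $\theta_1\le\dots\le\theta_n$. In the Plackett–Luce and Thurstone models, item $i$ has utility $-\theta_{\sigma^*(i)}$ plus independent standard Gumbel or standard normal noise, respectively. Items are ranked by decreasing utility. In the Mallows model, $P(\sigma)\propto\phi^{d_\tau(\sigma,\sigma^*)}$ with $0<\phi\le1$, and we set $\theta_s=s\log(1/\phi)$.

**Corollary 5 (Parameter error).** In each of these three models, under the conditions of Theorem 3, with probability at least $1-\eta$,
$$\Big(\sum_{i=1}^n(\theta_{\hat\sigma(i)}-\theta_{\sigma^*(i)})^2\Big)^{1/2}\le C\epsilon\sqrt{\log(1/\epsilon)}.$$
In particular, for the Mallows model, $(1-\phi)\|\hat\sigma-\sigma^*\|_2\le C\epsilon\sqrt{\log(1/\epsilon)}$.

Theorem 1.6 of [18] bounds the last quantity by $O(\epsilon\log(1/\epsilon))$. That theorem also estimates $\phi$, which we do not. We do not prove that the factor $\sqrt{\log(1/\epsilon)}$ is necessary here. It is known to be necessary for efficient statistical query algorithms that estimate the mean of a binary product distribution [7].

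### 5.2 Comparison with Metric-based Trimming

**Proposition 6 (Transitive contamination).** Let $n$ be even, let $\epsilon\in(0,1)$, and let $P$ be the Plackett–Luce model with $\theta_s=\epsilon s/(2n)$. Replace the first $\lfloor\epsilon N\rfloor$ observations by the reversal $\bar\sigma$ of $\sigma^*$. With probability tending to one as $N\to\infty$, the empirical distribution is SST with Kemeny median $\bar\sigma$. Moreover,
$$MD_P(\bar\sigma)\le\frac{C}{\epsilon\sqrt n},\qquad D_Q(\sigma^*)-D_Q(\bar\sigma)\ge c\epsilon n^2-2n^{3/2}\quad\text{for every distribution }Q\le2P.$$

On such data, Algorithm 1 of [11] removes nothing and leads to $\bar\sigma$. The matching depth of that ranking tends to $0$ as $n$ grows, whereas Theorem 3 guarantees $1-O(\epsilon)$.

## Conclusion

Complete consensus alone suffices for efficient recovery of a consensus ranking under a small constant rate of contamination, with an error that does not depend on the number of items. The contribution is theoretical: the constants are large, and the algorithm solves semidefinite programs. We leave open whether a near-linear number of observations suffices in polynomial time. We also leave open whether one trimming of mass $O(\epsilon)$ can remove all the majorities against $\hat\sigma$ at once.

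---

# Supplementary Material

## A Technical Proofs

For the analysis, we label the items so that $\sigma^*$ is the identity. The right arcs are then the $(i,j)$ with $i<j$. The constant $\epsilon_0$ is decreased finitely many times.

### A.1 Proof of Proposition 1 (axioms)

Relabelling maps matchings to matchings, which gives assertion 1. Assertion 2 holds because $\mathbb Ea=1$ forces $a=1$ almost surely.

For assertion 3, let $M'$ be the set of wrong arcs of a matching $M$, and let $a$ be admissible for $M'$. Then $a'=\mathbb E[a\mid(X_f)_{f\in M'}]$ has the same mean and is also admissible for $M'$. For $(i,j)\in M\setminus M'$, we have $a'(\sigma\tau_{ij})=a'(\sigma)$. Pairing $\sigma$ with $\sigma\tau_{ij}$ and using (1) gives $\mathbb E[a'X_{(i,j)}]\ge0$. So $a'$ is admissible for $M$. ∎

### A.2 Proof of Proposition 2 (noise coupling)

Reveal the items $i_t=\Sigma^{-1}(t)$ for $t=1,\dots,n$, and put $q_t(i)=\mathbb P\{i_t=i\mid i_1,\dots,i_{t-1}\}$. Suppose that $i<j$ are both unrevealed. Summing (1) over the rankings with the given prefix and with $\sigma(i)=t$ yields
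$$q_t(i)\ge q_t(j).$$

A pair is *settled* at the step where the first of its two items is revealed. Let $e=(i,j)$, with $i<j$, be settled at step $t$.

- If $i_t=j$, set $U_e=-1$.
- If $i_t=i$, use fresh independent randomness to set $U_e=1$ with probability $(q_t(i)+q_t(j))/(2q_t(i))\le1$, and $U_e=-1$ otherwise.

Clearly $U_e\le X_e$.

Let $\mathcal F_t$ contain the items revealed and the randomness used up to step $t$. Put $U_e(t)=U_e\,\mathbb I\{e\text{ is settled by step }t\}$. Given $\mathcal F_{t-1}$, an unsettled arc $(i,j)$ receives each of the two signs at step $t$ with the same probability $(q_t(i)+q_t(j))/2$. Hence every $U_e(t)$ is an $(\mathcal F_t)$-martingale started at $0$.

At most one arc of a matching $M$ is settled at any step. The increment of $\prod_{e\in M}U_e(t)$ is therefore
$$\sum_{e\in M}\big(U_e(t)-U_e(t-1)\big)\prod_{f\in M\setminus\{e\}}U_f(t-1),$$
which has conditional mean zero. Thus $\mathbb E\prod_{e\in M}U_e=0$ for every nonempty matching. Applied to all nonempty subsets of a matching, this proves assertion 2. ∎

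### A.3 Proof of Theorem 3 (dimension-free robust consensus)

#### A.3.1 Concentration of the noise

We use the coupling just constructed. Changing the tournament $H$ only changes the signs of some coordinates of $U$, and $\mathcal W$ is invariant under such changes. The two lemmas below therefore hold for all tournaments simultaneously. The first is a martingale bound in the spirit of [22].

**Lemma 7.** For $W\in\mathcal W$, we have $\mathbb E\,U^\top WU=1$ and $0\le U^\top WU\le n$. Moreover, $\mathbb P\{U^\top WU\ge u\}\le e^{1-u/24}$ for all $u\ge0$.

*Proof.* The mean is $\operatorname{tr}W=1$, because $\mathbb EU_eU_f=0$ for disjoint arcs and $W_{ef}=0$ for the other distinct arcs.

Write $W_{ef}=\langle v_e,v_f\rangle$ and $S=\sum_eU_ev_e$, so that $U^\top WU=\|S\|^2$. Vectors of arcs that share an item are orthogonal. Splitting the arcs into at most $n$ stars and applying Cauchy–Schwarz gives $\|S\|\le\sqrt n$.

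Fix $\lambda>0$ and put $s_i=\sum_{e\ni i}\|v_e\|^2$, so that $\sum_is_i=2$. Call $i$ heavy if $s_i>1/(4\lambda^2)$. The arcs meeting a heavy item contribute to $S$ a vector of norm at most
$$\sum_{i\text{ heavy}}\sqrt{s_i}\le2\lambda\sum_is_i=4\lambda.$$

Let $S_t=\sum U_e(t)v_e$, the sum being over the other arcs. This is a martingale. The arcs settled at step $t$ all contain $i_t$. By orthogonality, the increments $\xi_t$ satisfy $\|\xi_t\|\le1/(2\lambda)$ and $\sum_t\|\xi_t\|^2\le1$.

The function $g(x)=(1+\lambda^2\|x\|^2)^{1/2}$ has $\|\nabla g\|\le\lambda$ and $\nabla^2g\preceq\lambda^2\mathrm{Id}$. Put $z=\langle\nabla g(S_{t-1}),\xi_t\rangle$, so that $|z|\le\lambda\|\xi_t\|\le1/2$. Then
$$\exp\big(g(S_t)-g(S_{t-1})-\tfrac32\lambda^2\|\xi_t\|^2\big)\le e^{z-z^2}\le1+z.$$
The right side has conditional mean $1$, so $\mathbb Ee^{g(S_n)}\le e^{1+3\lambda^2/2}$. It follows that $\mathbb Ee^{\lambda\|S\|}\le e^{1+6\lambda^2}$. Markov's inequality with $\lambda=\sqrt u/12$ gives the tail bound. ∎

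Attach noise to the clean sample, so that the triples $(\Sigma_k,U_k,\Delta_k)$ are i.i.d. copies of $(\Sigma,U,\Delta)$.

**Lemma 8.** Under the conditions of Theorem 3, with probability at least $1-\eta$,
$$\|\widehat{\mathbb E}U_k\|_2\le\epsilon,\qquad\|\widehat{\mathbb E}X(\Sigma_k)-m\|_2\le\epsilon,\tag{2}$$
$$|\widehat{\mathbb E}U_k^\top WU_k-1|\le\epsilon,\qquad\widehat{\mathbb E}(U_k^\top WU_k-L^2)_+\le\epsilon\qquad\text{for all }W\in\mathcal W,\tag{3}$$
$$\mathbb E\min(\langle w,\Delta\rangle,L)\le\widehat{\mathbb E}\min(\langle w,\Delta_k\rangle,L)+\epsilon\qquad\text{for all }w\ge0,\ \|w\|_2\le1.\tag{4}$$

*Proof.* By Lemma 7, $\mathbb E(U^\top WU-L^2)_+\le24e^{1-L^2/24}\le66\epsilon^2\le\epsilon/2$. It thus suffices to bound by $\epsilon/2$ the five maximal deviations between empirical and true means. We use symmetrization, contraction and the bounded differences inequality [3].

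The vectors $U,X,\Delta$ have Euclidean norm at most $2n$. So the expected deviations in (2) and (4) are at most $Cn/\sqrt N$.

For (3), put $\Gamma=\mathrm{Id}+\mathbb EUU^\top$ and $\tilde U_k=\Gamma^{-1/2}U_k$. Then $\operatorname{tr}(W\Gamma)=2$, $\|\tilde U_k\|^2\le n^2$ and $\mathbb E\tilde U_k\tilde U_k^\top\preceq\mathrm{Id}$. With independent uniform signs $\zeta_k$, both expected deviations are at most
$$4\,\mathbb E\sup_{W\in\mathcal W}|\widehat{\mathbb E}\zeta_kU_k^\top WU_k|\le8\,\mathbb E\|\widehat{\mathbb E}\zeta_k\tilde U_k\tilde U_k^\top\|_{\rm op}\le C\Big(\sqrt{\frac{n^2\log n}N}+\frac{n^2\log n}N\Big).$$
The last step is the matrix Bernstein inequality [23]. It states that independent centred symmetric $d\times d$ matrices with $\|Y_k\|_{\rm op}\le B$ and $\|\sum\mathbb EY_k^2\|_{\rm op}\le v$ satisfy $\mathbb E\|\sum Y_k\|_{\rm op}\le\sqrt{2v\log(2d)}+B\log(2d)/3$. Here $B=n^2$ and $v=Nn^2$.

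Changing one triple changes each deviation by at most $2n/N$. Each deviation therefore exceeds its mean by at most $Cn\sqrt{\log(5/\eta)/N}$, except with probability $\eta/5$. The assumption on $N$ completes the proof. ∎

From now on, fix a sample satisfying (2)–(4) and any corruption of it. Let $O$ be the set of replaced indices and $I$ its complement.

Let $g_k\in[0,1]$ with $\widehat{\mathbb E}g_k\le s\epsilon$, let $W\in\mathcal W$, and let $w$ be a unit vector supported on a matching. By (3) and the inequality $|u|\le L+(u^2-L^2)_+$,
$$\widehat{\mathbb E}g_kU_k^\top WU_k\le s\epsilon L^2+\epsilon,\qquad\widehat{\mathbb E}g_k|\langle w,U_k\rangle|\le s\delta+\epsilon.\tag{5}$$

#### A.3.2 Analysis of one round

Since $\widehat{\mathbb E}b_k\le\epsilon$, the set $G$ omits at most $32\epsilon N$ indices. Split $H$ into its right arcs $R$ and its wrong arcs $T$, and put
$$r^*_e=\mathbb I\{e\in T\}\ \widehat{\mathbb E}\big[\mathbb I\{k\in G\cap I\}\Delta_{k,e}\big].$$
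Write $\pi(R)=\sum_{e\in R}\pi_e$ and $\kappa(O)=\sum_{k\in O}\kappa_k$.

**Lemma 9.** Program A is feasible. If the algorithm leaves the loop, then $\|r^*\|_T\le1800\delta$. Otherwise,
$$\pi(R)\le8\kappa(O)+1/8.\tag{6}$$

*Proof.* **Feasibility.** Take $a_k=\mathbb I\{k\in G\cap I\}$, $V_k=U_k$ and $r=r^*$. The first constraint holds because $|O|\le\epsilon N$. The second holds by (2) and (5) with $s=33$, since $2\epsilon\le\delta$. The third follows from (3), and the fourth from Proposition 2.

In the rest of the proof, $a,V,r,\beta$ denote the computed solution.

**Case 1: $\nu>12L\sqrt\epsilon$.** On arrays indexed by $(k,e)$, consider the positive semidefinite form $[F,F']=\widehat{\mathbb E}\beta_kF_k^\top WF'_k$. The saddle point property gives $[F,F]=\nu^2$, and $[F,F']\ge\nu^2$ for every feasible $F'$.

Let subscripts denote the restriction of an array, with zeros elsewhere. Since $U_{k,e}\le Z_{k,e}$ on $I\times R$, the array
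$$F'=F_T+F_{O\times R}+U_{I\times R}$$
is feasible.

For $A\subset H$, the restriction of $W$ to $A\times A$ is $\pi(A)$ times an element of $\mathcal W$. Since $W$ is a maximizer at $F$, it follows that $[F_A,F_A]\le\pi(A)\nu^2$. In the same way, (5) gives
$$[U_{I\times R},U_{I\times R}]\le2\epsilon L^2\pi(R)\le\pi(R)\nu^2/72.$$
Also $[F,F_{O\times R}]=[F_O,F_R]$ and $[F_O,F_O]=\kappa(O)\nu^2$. Applying Cauchy–Schwarz to the three terms of $[F,F']\ge\nu^2$ gives
$$1\le\sqrt{1-\pi(R)}+\sqrt{\pi(R)}\Big(\sqrt{\kappa(O)}+\frac1{\sqrt{72}}\Big).$$
As $1-\sqrt{1-p}\ge p/2$, we obtain $\pi(R)\le8\kappa(O)+1/9$, which implies (6).

**Case 2: $\nu\le12L\sqrt\epsilon$.** We claim that
$$\|(r^*-r)_+\|_T\le\|r\|_H/19+112\delta.\tag{7}$$
Fix a test vector $w$ on $T$. Let $u_k,v_k,d_k,\rho_k$ be its inner products with $U_k$, $V_k$, $\Delta_k$ and $(V_k-Z_k)_+$, and put $\rho=\langle w,r\rangle\le\|r\|_H$. Let $\mathbb E'$ and $\mathbb E''$ denote the weighted sums $N^{-1}\sum a_k(\cdot)$ over $I$ and over $O$.

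For $k\in I$, we have $\langle w,Z_k\rangle=u_k-d_k$, and hence $0\le d_k\le u_k-v_k+\rho_k$. Put $z=\mathbb E'(u_k-v_k)$. Since $\mathbb E'\rho_k\le\rho$,
$$\mathbb E'd_k\le z+\rho,\qquad\mathbb E'|u_k-v_k|\le z+2\rho.\tag{8}$$

The weights defining $\mathbb E'$ omit mass at most $34\epsilon$. So (2) and (5) give $\mathbb E'u_k\le35\delta$. With the second constraint of Program A and Cauchy–Schwarz,
$$z=\mathbb E'u_k-\widehat{\mathbb E}a_kv_k+\mathbb E''v_k\le69\delta+\sqrt{\epsilon\,\mathbb E''v_k^2}.\tag{9}$$

We next show that the clean observations use almost all of the allowed second moment. Let $\psi_k$ be $u_k$ clipped to $[-L,L]$. Since $\psi_k(u_k-\psi_k)\ge0$,
$$v_k^2\ge2\psi_kv_k-\psi_k^2\ge\psi_k^2-2L|u_k-v_k|.$$
By (3), $\mathbb E'\psi_k^2\ge1-2\epsilon-34\epsilon L^2$. The third constraint of Program A and (8) now give
$$\mathbb E''v_k^2\le1+\epsilon-\mathbb E'v_k^2\le35\epsilon L^2+2L(z+2\rho).$$
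Substituting in (9), and noting that $z+2\rho\ge0$,
$$z\le75\delta+\sqrt{2\delta(z+2\rho)}\le95\delta+\frac{z+2\rho}{40}.$$
Thus $z\le98\delta+\rho/19$.

It remains to account for the provisionally trimmed weights. For $k\in I$, we have $d_k\le u_k-\langle w,F_k\rangle$. By (5) and Cauchy–Schwarz,
$$\widehat{\mathbb E}\big[\mathbb I\{k\in I\}\beta_kd_k\big]\le\delta+\epsilon+\sqrt\epsilon\,\nu\le14\delta.$$
Adding this to the first bound in (8) gives $\langle w,r^*\rangle\le\rho+\rho/19+112\delta$. This proves (7).

If $\|r\|_H\le1600\delta$, then (7) gives $\|r^*\|_T\le1797\delta$.

Otherwise, recall that $r$ minimizes $\sum_ex_er_e^2$ over a convex set containing $r^*$. Hence $\sum_ex_er_e(r_e^*-r_e)\ge0$. Since $r^*$ vanishes on $R$,
$$\sum_{e\in R}x_er_e^2\le\sum_{e\in T}x_er_e(r_e^*-r_e)\le\|r\|_H\,\|(r^*-r)_+\|_T.$$
By (7), $\pi(R)\le1/19+112/1600<1/8$. ∎

#### A.3.3 Termination and running time

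Let $y^*$ be the indicator of the right arcs, and $b^*$ that of $O$. By (2), $|\widehat{\mathbb E}Z_{k,e}-m_e|\le3\epsilon$ for every arc. It follows that $(y^*,b^*)\in\mathcal K$. Since $y_{\bar e}\ne1$ for $e\in H$, it also follows that
$$m_{\bar e}\le6\epsilon\qquad\text{for all }e\in H.\tag{10}$$

At an update, $\pi$ is a probability vector on $H$, and $\kappa$ is zero or a probability vector on $G$. So the vector $g=(\pi,-8\kappa)$ satisfies
$$\|g\|_2^2\le65,\qquad\langle g,(y,b)\rangle\ge\tfrac12-\tfrac8{32}=\tfrac14,\qquad\langle g,(y^*,b^*)\rangle\le\tfrac18,$$
the last bound being (6). The squared distance to $(y^*,b^*)$ therefore drops by at least $2/(8\cdot520)-65/520^2=1/4160$. It is initially at most $n^2+N$, so there are at most $4160(n^2+N)$ updates.

Both programs are convex–concave problems over bounded sets. Linear optimization over $\mathcal W$ and over the matching polytope takes polynomial time. The saddle points and the projections can thus be computed to any inverse-polynomial accuracy in polynomial time [9]. We have written the proof for exact solutions. Each of the three final bounds in Lemma 9 holds with a constant-factor margin, and all thresholds are at least $N^{-1/2}$, so such an accuracy suffices. The final local search makes at most $\binom n2$ moves.

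#### A.3.4 A single trimming of the population

Let $H$ be the final tournament and $T$ its set of wrong arcs. Expectations now refer to a fresh copy of $(\Sigma,U)$. Let $w$ lie in the convex hull of $0$ and the test vectors on $T$. By (4) and Lemma 9,
$$\mathbb E\min(\langle w,\Delta\rangle,L)\le\epsilon+33\epsilon L+1800\delta\le1834\delta.$$
The left side is the minimum of $\mathbb E[\alpha\langle w,\Delta\rangle+L(1-\alpha)]$ over $[0,1]$-valued functions $\alpha$ of $(\Sigma,U)$. By the minimax theorem, one $\alpha$ works for all $w$. It satisfies
$$\mathbb E(1-\alpha)\le1834\epsilon,\qquad\|\mathbb E\alpha\Delta\|_T\le1834\delta.\tag{11}$$

We will use the following consequence of Jensen's inequality. If $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$ for all $\lambda\ge0$, and $h\in[0,1]$ has mean $\gamma$, then
$$\mathbb E[hY]\le\gamma\sqrt{2\log(1/\gamma)}.\tag{12}$$
Take $h=1-\alpha$. For every centred $Y$ that is sub-Gaussian with an absolute constant, we get
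$$|\mathbb E[\alpha Y]|\le C\delta.\tag{13}$$
This applies to $Y=\langle w,U\rangle$ whenever $\|w\|_2\le1$ and $w$ is supported on a matching.

#### A.3.5 From a tournament to a ranking

The output $\hat\sigma$ is a local median order of $H$ in the sense of [12]. The single-path claim in the next proof is a variant of Lemma 2.9 of Benford and Montgomery [1], and is proved in the same way.

**Lemma 10.** For every matching $M\subset H_{\hat\sigma}$, each $(u,v)\in M$ can be assigned a directed path in $H$ from $u$ to $v$ with at most three arcs. The paths can be chosen to split into $73$ classes, each consisting of vertex-disjoint paths.

*Proof.* In this proof, identify items with their positions in $\hat\sigma$, and say that $i$ beats $j$ if $(i,j)\in H$. By local optimality, the first item of any interval beats at least half of the others. Likewise, the last item is beaten by at least half of the others.

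Let $t=v-u$, and forbid at most $t/6$ of the items strictly between $u$ and $v$. We claim that there is a path with at most three arcs whose internal vertices are allowed items between $u$ and $v$.

Suppose not, so that in particular $v$ beats $u$. Among the allowed items between them, let $A$ be those beaten by $u$, and $B$ those that beat $v$. Both sets have size at least $t/2-t/6=t/3$. Since there is no short path, they are disjoint, and every item of $B$ beats every item of $A\cup\{u\}$. The set $J$ of all other items between $u$ and $v$ has size less than $t/3$.

Cut $[u,v)$ into intervals starting at the items of $A\cup\{u\}$. In each interval, the first item beats at least half of the others, and it can only beat items of $J$. Summing over the intervals gives $|B|\le|J|$, a contradiction.

Now treat the arcs of $M$ in increasing order of $t$. Forbid any item that has already served $18$ times as an internal vertex. An earlier path with an internal vertex between $u$ and $v$ has both endpoints in $(u-t,v+t)$. Since $M$ is a matching, there are at most $3t/2$ such paths, each with at most two internal vertices. So at most $3t/18=t/6$ items between $u$ and $v$ are forbidden, and the claim applies.

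Every item then lies on at most $19$ paths, so every path meets at most $72$ others. Greedy colouring gives the classes. ∎

**Lemma 11.** Let $x_0,\dots,x_\ell$ be distinct items with $x_\ell<x_0$, and let a distribution $P'$ satisfy (1) for all pairs among them. Then its margins satisfy
$$m_{(x_\ell,x_0)}\le2\sum_{s:\,x_s<x_{s-1}}m_{(x_s,x_{s-1})}.$$

*Proof.* Write $\prec$ for "is ranked before". For $i<j<k$ among these items, (1) gives
$$m_{(i,k)}-m_{(i,j)}=2\big(P'\{j\prec i\prec k\}-P'\{k\prec i\prec j\}\big)\ge0,$$
$$m_{(i,k)}-m_{(j,k)}=2\big(P'\{i\prec k\prec j\}-P'\{j\prec k\prec i\}\big)\ge0.$$
So the margin of a right arc is monotone under inclusion of intervals.

Also by (1), $m_{(i,j)}=\frac12\sum_\sigma|P'(\sigma)-P'(\sigma\tau_{ij})|$. As a function of the permutation $\tau_{ij}$, the right side is subadditive under products.

Put $z_s=\max(x_\ell,\min_{s'\le s}x_{s'})$. This sequence is nonincreasing and goes from $x_0$ to $x_\ell$. The transposition of $x_0$ and $x_\ell$ is a product of the transpositions of its consecutive distinct values, each used at most twice. Hence
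$$m_{(x_\ell,x_0)}\le2\sum_{s:\,z_s<z_{s-1}}m_{(z_s,z_{s-1})}.$$
Whenever $z_s<z_{s-1}$, we have $x_s\le z_s<z_{s-1}\le x_{s-1}$. Monotonicity completes the proof. ∎

Let $\hat T$ be the set of right arcs $e$ with $\bar e\in H_{\hat\sigma}$. We show that
$$\|(\mathbb E\alpha X)_+\|_{\hat T}\le C\delta,\qquad\mathbb E[\alpha X_e]\le C\epsilon\quad\text{for all }e\in\hat T.\tag{14}$$

Take a matching $M\subset\hat T$ and apply Lemma 10 to its reversal. For $e\in M$, let $B_e$ consist of the reversals of the wrong arcs on the path assigned to $\bar e$. Lemma 11 and (10) give $m_e\le36\epsilon$. Together with (11), this proves the second bound in (14).

For the first bound, it suffices to treat a test vector $w$ supported on one of the $73$ classes. Enumerate the class, and put
$$Y_e=2\sum_{f\in B_e}X_f-X_e,\qquad\text{so that }|Y_e|\le7.$$
The variables preceding $Y_e$ depend only on the ranks of items outside its path. Conditioning on them therefore preserves (1) for the pairs within that path. By Lemma 11, $Y_e$ has a nonnegative conditional mean.

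Thus $\sum_ew_eY_e$ is at least its martingale part, which is centred and sub-Gaussian by the Azuma–Hoeffding inequality. By (13),
$$\mathbb E[\alpha\langle w,X\rangle]\le2\sum_ew_e\sum_{f\in B_e}\mathbb E[\alpha(U_f+\Delta_f)]+C\delta.$$
The arcs $f$ split into three matchings, according to their positions on the paths, and their reversals lie in $T$. By (11) and (13), each matching contributes at most $C\delta$. This proves (14).

#### A.3.6 End of the proof

**Assertion 2.** Put $Q(\sigma)=\mathbb E[\alpha\,\mathbb I\{\Sigma=\sigma\}]/\mathbb E\alpha$. By (11), $(1-1834\epsilon)Q\le P$.

The negative margins of $Q$ on the wrong arcs of $H_{\hat\sigma}$ are bounded by (14). For a test vector $w$ on the right arcs, (13) gives
$$\mathbb E[\alpha\langle w,X\rangle]\ge\mathbb E[\alpha\langle w,U\rangle]\ge-C\delta.$$
Hence $\|m(Q)_-\|_{H_{\hat\sigma}}\le C\delta$. The tournament $H_{\hat\sigma}$ is a union of at most $n$ matchings. So, for every $\sigma$,
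$$D_Q(\sigma)-D_Q(\hat\sigma)\le\sum_{e\in H_{\hat\sigma}}m_e(Q)_-\le Cn^{3/2}\delta.$$

**Assertion 1.** For $t>0$, let
$$K(w,t)=\inf\{\|w'\|_1+t\|w''\|_2:\ w=w'+w''\}.$$
The theorem of Montgomery-Smith [20] provides an absolute constant $c_0\in(0,1)$ such that, for independent uniform signs $U_e$ and all $w$ and $t>0$,
$$\mathbb P\{\langle w,U\rangle\ge c_0K(w,t)\}\ge c_0e^{-t^2/c_0}.$$

Fix a matching $M\subset\hat T$ and a vector $w\ge0$ supported on $M$. The two bounds in (14) give
$$\mathbb E[\alpha\langle w,X\rangle]\le C_1\epsilon K(w,L)$$
for an absolute constant $C_1$.

Take $t^2=(c_0/2)\log(1/\epsilon)$. We have $K(w,t)\ge(t/L)K(w,L)$, and $X\ge U$ on $M$. So, for an absolute constant $c_1>0$, the event $B=\{\langle w,X\rangle\ge c_1K(w,L)\}$ has probability at least $c_0\sqrt\epsilon$. For $\epsilon_0$ small enough,
$$\mathbb E[\alpha\,\mathbb I_B]\ge c_0\sqrt\epsilon-1834\epsilon\ge C_1\epsilon/c_1.$$
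Remove mass exactly $C_1\epsilon/c_1$ from $\alpha$ on $B$, and take the conditional expectation given $\Sigma$. This yields $a:\mathfrak S_n\to[0,1]$ with
$$\mathbb Ea\ge1-C_2\epsilon,\qquad\mathbb E[a\langle w,X\rangle]\le0,\qquad C_2=1834+C_1/c_1.$$

The vectors $(\mathbb E[aX_e])_{e\in M}$ with $\mathbb Ea\ge1-C_2\epsilon$ form a compact convex set. We have shown that no $w\ge0$ strictly separates this set from the nonpositive orthant, so the two meet. The reversal of $M$ can therefore be repaired while keeping mass $1-C_2\epsilon$. By assertion 3 of Proposition 1, $MD_P(\hat\sigma)\ge1-C_2\epsilon$. ∎

### A.4 Proof of Proposition 4 (lower bound)

Let $\sigma_0$ and $\sigma_1$ differ by the exchange of two consecutively ranked items. For $s\in\{0,1\}$, let $P_s$ put mass $(1+\epsilon)/2$ on $\sigma_s$ and the rest on $\sigma_{1-s}$. Then $P_s$ has complete consensus with centre $\sigma_s$. Any ranking that orders the two items against $\sigma_s$ has matching depth at most $1-\epsilon$.

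The adversary independently changes each occurrence of $\sigma_s$ into $\sigma_{1-s}$ with probability $\epsilon/(1+\epsilon)$, and does nothing if this would exceed the budget. The proposed number of changes is $\mathrm{Bin}(N,\epsilon/2)$, which exceeds $\epsilon N$ with probability at most $e^{-\epsilon N/6}$.

Without the budget, the data would be i.i.d. uniform on $\{\sigma_0,\sigma_1\}$ for both values of $s$. For one of these values, the estimator would then misorder the pair with probability at least $1/2$. ∎

### A.5 Proof of Corollary 5 (parameter error)

For $e=(i,j)$ with $i<j$, put $\mu_e=\tanh((\theta_j-\theta_i)/2)$ in the Mallows and Plackett–Luce models. In the Thurstone model, put $\mu_e=2\Phi((\theta_j-\theta_i)/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. We first check that, for all test vectors $w$ on right arcs and all $\lambda\ge0$,
$$m_e\ge\mu_e/2,\qquad\mathbb Ee^{\lambda\langle w,X-\mu\rangle}\le e^{\lambda^2/2}.\tag{15}$$

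In the two utility models, $m_e=\mu_e$ and disjoint comparisons are independent. So (15) follows from Hoeffding's lemma.

In the Mallows model, the next item revealed is the $s$-th best remaining item with probability proportional to $\phi^s$. Let $J$ be the number of items of $(i,j]$ that are unrevealed just before $e$ is settled. Given the past, and given that $e$ is settled at the current step, $X_e$ has mean
$$\tanh\big(J\log(1/\phi)/2\big)\in\Big[\frac{J}{j-i}\,\mu_e,\ \mu_e\Big],$$
by concavity and monotonicity of $\tanh$. The upper end gives the second bound in (15), by applying Hoeffding's lemma at each step. For the first bound, each item of $(i,j]$ is ranked after $i$ with probability at least $1/2$, so $\mathbb EJ\ge(j-i)/2$.

Now use assertion 2 of Theorem 3, and write $P=(1-\gamma)Q+\gamma Q'$ with $\gamma=C\epsilon\le1/4$. For a test vector $w$ on $\hat T$, (12) and (15) give
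$$\tfrac12\langle w,\mu\rangle\le\langle w,m(P)\rangle\le C\delta+\gamma\langle w,\mu\rangle+\gamma\sqrt{2\log(1/\gamma)}.$$
Hence $\|\mu\|_{\hat T}\le C\delta$. In all three models, $\mu_{(i,j)}\ge c\min(\theta_j-\theta_i,1)$. For $\epsilon_0$ small enough, it follows that
$$\sum_{(i,j)\in M}(\theta_j-\theta_i)^2\le C\delta^2\qquad\text{for every matching }M\subset\hat T.\tag{16}$$

We finish with a matching of violated pairs, as in monotonicity testing [2]. Build $M\subset\hat T$ greedily, in decreasing order of $\theta_j-\theta_i$. Let $h_i$ be this difference for the arc of $M$ containing $i$, or $0$ if there is none. Every $(i,j)\in\hat T$ satisfies $\theta_j-\theta_i\le\max(h_i,h_j)$. Therefore
$$z_i=\max\{\theta_j-h_j:\ \hat\sigma(j)\le\hat\sigma(i)\}$$
satisfies $|z_i-\theta_i|\le h_i$.

Both $z$ and $\theta\circ\hat\sigma$ are nondecreasing along $\hat\sigma$. The rearrangement inequality gives $\|z-\theta\circ\hat\sigma\|_2\le\|z-\theta\|_2$. Thus
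$$\|\theta\circ\hat\sigma-\theta\|_2^2\le4\|h\|_2^2=8\sum_{(i,j)\in M}(\theta_j-\theta_i)^2,$$
and (16) gives the result. The Mallows statement follows from $\log(1/\phi)\ge1-\phi$. ∎

### A.6 Proof of Proposition 6 (transitive contamination)

For $i<j$, we have $m_{(i,j)}=\tanh(\epsilon(j-i)/(4n))<\epsilon/4$. The corrupted empirical margin converges to $(1-\epsilon)m_{(i,j)}-\epsilon<0$. This proves the first assertion.

The variable $S=\sqrt{2/n}\sum_{i\le n/2}X_{(i,i+n/2)}$ has mean at least $c\epsilon\sqrt n$ and variance at most $1$. If $a$ repairs the corresponding matching of $H_{\bar\sigma}$, then $\mathbb E[aS]\le0$. It follows that $\mathbb Ea\cdot\mathbb ES\le\mathbb E|S-\mathbb ES|\le1$, which gives the bound on $MD_P(\bar\sigma)$.

Finally, $S'=\sum_{i<j}X_{(i,j)}$ has mean at least $c\epsilon n^2$ under $P$. Its variance is at most $n^3$, because disjoint comparisons are independent. For $Q\le2P$,
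$$D_Q(\sigma^*)-D_Q(\bar\sigma)=\mathbb E_QS'\ge\mathbb E_PS'-2\,\mathbb E_P|S'-\mathbb E_PS'|\ge c\epsilon n^2-2n^{3/2}.\qquad∎$$
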